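# A Bernstein–von Mises theorem for monotone single-index models with rough or partly flat links

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian single-index models often give the link a Gaussian process prior conditioned to be monotone, and then report credible intervals for the index coefficients. This paper asks whether those intervals are correct. The prior is an integrated Matérn-3/2 process with a gamma prior on its variance, conditioned to be nondecreasing and bounded. It does not depend on the sample size.

For regular, correctly specified and identifiable models, including skew-$t$ mixed models, the posterior of the index is shown to be asymptotically normal with the efficient covariance. The true monotone link need only lie within the bound and have a square-integrable derivative. It may have flat pieces. The design must have regular index densities, and the mean of a site's covariates given all indices of the subject must be a smooth function of that site's own index.

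The last condition cannot be dropped. In a correctly specified random-intercept example with a partly flat link, adding a second site makes the posterior contract polynomially more slowly.

**Keywords:** Single-index model, constrained Gaussian process, semiparametric efficiency, mixed effects

## 1 Introduction

A periodontal examination yields many correlated, skewed measurements on each patient, and a clinician would like one risk score that summarizes the covariates. Liu, Pati and Bandyopadhyay (2025) obtain such a score from a single-index mixed-effects model. Its link is monotone and has the constrained Gaussian process (GP) prior of Maatouk and Bay (2017). They prove that the model is identifiable. Their scientific conclusions, however, rest on credible intervals for the index coefficients, and identifiability says nothing about these.

A theory for the intervals faces three obstacles. First, the usual proof of a semiparametric Bernstein–von Mises (BvM) theorem shifts the prior in a least favorable direction. A link with a flat piece lies on the boundary of the monotone cone, where shifts need not preserve the constraint. Second, that direction contains the derivative of the link, so it is rougher than the link and may be only square integrable. Third, the efficient score also contains this derivative, so the scores need not form a Donsker class.

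For the first two obstacles, I deform the argument of the link instead of shifting its values. This preserves monotonicity, but it generally produces a Gaussian measure singular to the prior. An inequality of Brunn–Minkowski type compares the two measures nonetheless. For the third obstacle, I use the fact that, given the coefficients, the posterior sees the covariates only through their indices.

The contributions are as follows.

1. Theorem 1 is an efficient BvM theorem for the index, under the conditions of Section 2.2. The link needs one derivative in $L^2$, which is the natural condition for finite Fisher information. It may be flat on sets of positive measure.
2. Corollary 1 verifies the conditions for the two-response skew-$t$ mixed model and for binary regression, with smooth designs on a ball.
3. Theorem 2 shows that root-$N$ contraction can fail when a random intercept, dependent site covariates and a flat piece occur together.

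### 1.1 Literature Review

Efficient estimation of a single index goes back to Härdle, Hall and Ichimura (1993) and Klein and Spady (1993). For monotone links, Balabdaoui, Durot and Jankowski (2019) obtain the rate $N^{-1/3}$ for least squares. Balabdaoui, Groeneboom and Hendrickx (2019) construct root-$N$ and efficient score estimators, and Kuchibhotla and Patra (2020) prove efficiency of a spline estimator. These efficiency results assume at least two derivatives of the link, although some require less smoothness of the design than is assumed here. Deforming the argument of a monotone function to obtain a least favorable path is an idea I take from Murphy, van der Vaart and Wellner (1999).

General semiparametric BvM theorems are due to Castillo (2012), Bickel and Kleijn (2012), and Castillo and Rousseau (2015). For GP priors they are applied through Cameron–Martin shifts. Work on shape-constrained posteriors gives contraction rates for the regression function (Liu, 2019; Chakraborty and Ghosal, 2021; Kim and Mak, 2026). Zhou et al. (2024) show that truncated normal priors move mass away from flat functions, which is the effect behind Theorem 2. I know of no earlier BvM theorem for the index under a constrained GP prior, even for a smooth link.

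Section 2 states the model and the main theorem. Section 3 applies it, Section 4 gives the counterexample, and Section 5 concludes. All proofs are in the supplementary material.

## 2 Methodology

The subjects $(X_i,Y_i)$, $i=1,\dots,N$, are independent copies of $(X,Y)$. The matrix $X$ has rows $X_1^\top,\dots,X_n^\top\in\mathbb R^p$, one for each site. The numbers $n\ge1$ and $p\ge2$ are fixed. The model is
$$
Y\mid X\sim f_\theta(\cdot\mid\mu_{\beta,g}),\qquad
\mu_{\beta,g}=\big(g(\beta^\top X_1),\dots,g(\beta^\top X_n)\big)^\top .
\tag{1}
$$
Here $|\beta|=1$, and $\theta$ lies in a compact convex Euclidean set $\Theta$, possibly a single point. The link $g$ belongs to the set $\mathcal C$ of nondecreasing functions from $[-1,1]$ to $[-M,M]$. Random effects are integrated out in $f_\theta$. The response may be a vector, so the case $n=1$ includes repeated measurements with subject-level covariates.

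The true parameter is $(\beta_0,g_0,\theta_0)$, and $\mu_0=\mu_{\beta_0,g_0}$. Write $l(y;\mu,\theta)=\log f_\theta(y\mid\mu)$ and $s=\nabla_\mu l$. The symbol $\|\cdot\|$ denotes the $L^2$ norm under the law of $X$, and $\|\cdot\|_2$ the Lebesgue $L^2$ norm.

### 2.1 Prior Elicitation

Let $W$ be a centered GP with the Matérn-3/2 covariance $(1+\kappa|u-v|)e^{-\kappa|u-v|}$, where $\kappa>0$ is fixed. Put
$$
G(u)=\zeta+\int_{-1}^uW(v)\,dv,\qquad g=\tau G .
\tag{2}
$$
Here $\zeta$ is standard normal, $\tau^2$ has a gamma distribution with shape greater than one, and $\zeta,\tau,W$ are independent. The prior on $(\tau,g)$ is this law conditioned on $g\in\mathcal C$.

The parameters $\beta$ and $\theta$ have independent priors. The density of $\beta$ on the sphere is continuous and positive at $\beta_0$, and the density of $\theta$ is bounded away from zero.

This is the infinite-knot version of the prior of Liu, Pati and Bandyopadhyay, with four changes. The variance has a gamma rather than a log-normal prior, the range parameter is fixed, the intercept is free, and the link is bounded by $M$.

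### 2.2 The Posterior of the Index

The conditions are the following.

- **(A1)** The link $g_0$ is nondecreasing and absolutely continuous, with $g_0'\in L^2[-1,1]$ and $\sup|g_0|<M$.
- **(A2)** The rows of $X$ lie in a compact subset of the open unit ball. For $\beta$ near $\beta_0$, each $\beta^\top X_j$ has a density between $cw$ and $Cw$. Here $w:\mathbb R\to[0,1]$ is unimodal and equals one on an interval of length $c$. The function $w$ may depend on $(\beta,j)$, but the constants $c,C>0$ may not.
- **(A3)** For $\beta$ near $\beta_0$ and every $j$, we have $E(X_j\mid X\beta)=m_\beta(\beta^\top X_j)$, where $(\beta,u)\mapsto m_\beta(u)$ is $C^3$ for $u\in[-1,1]$.
- **(A4)** The function $l$ is $C^2$ in $(\mu,\theta)\in[-M-1,M+1]^n\times\Theta$. Its first and second derivatives are bounded by $F(y)$, with $\sup_\mu\int F^4f_{\theta_0}(\cdot\mid\mu)<\infty$. Moreover,
$$\mathrm{KL}\{f_{\theta_0}(\cdot\mid\mu'),f_\theta(\cdot\mid\mu)\}\ge c|\mu-\mu'|^2 .$$
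If $f_\theta(\cdot\mid\mu_0)=f_{\theta_0}(\cdot\mid\mu_0)$ for almost every $X$, then $f_\theta=f_{\theta_0}$.

Put $V_j(\beta)=X_j-m_\beta(\beta^\top X_j)$, and define
$$
\tilde\ell=\sum_{j=1}^n s_j(Y;\mu_0,\theta_0)\,g_0'(\beta_0^\top X_j)\,V_j(\beta_0),\qquad
I=E\,\tilde\ell\tilde\ell^\top,\qquad
\Delta_N=\frac1{\sqrt N}\sum_{i=1}^N\tilde\ell_i .
$$
The vector $\tilde\ell$ lies in $\beta_0^\perp$, and $I$ is regarded as an operator on that space. The last condition is identifiability.

- **(A5)** The operator $I$ is positive definite. For each $\epsilon>0$, $\inf\{\|\mu_{\beta,g}-\mu_0\|:|\beta-\beta_0|\ge\epsilon,\ g\in\mathcal C\}>0$.

When $n=1$, or when the rows are independent and identically distributed, (A3) is only a smoothness condition. In general it resembles the condition of Pepe and Anderson (1994) for longitudinal regression.

**Theorem 1.** *Assume (A1)–(A5) and use the prior of Section 2.1. Let $z$ be the projection of $\beta$ on $\beta_0^\perp$. Then*
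$$
\big\|\Pi(\sqrt N z\in\cdot\mid\mathrm{data})-\mathcal N(I^{-1}\Delta_N,I^{-1})\big\|_{\mathrm{TV}}\longrightarrow0
$$
*in probability. The posterior mean $\bar\beta$ satisfies $\sqrt N(\bar\beta-\beta_0)=I^{-1}\Delta_N+o_P(1)$. For every $v$ not parallel to $\beta_0$, equal-tailed credible intervals for $v^\top\beta$ have asymptotically exact coverage.*

The covariance $I^{-1}$ is the efficiency bound, even on the boundary of the cone. To see this, cut $m_{\beta_0}$ off near $\pm1$, and move $\beta$ in a direction $v\perp\beta_0$ while replacing the link by $g_0\{u-tv^\top m_{\beta_0}(u)\}$. This path stays monotone and has score $v^\top\tilde\ell$. By (A3), $\tilde\ell$ is orthogonal to all square-integrable functions of $(X\beta_0,Y)$, and these include the scores for $g$ and $\theta$.

## 3 Application: the Skew-$t$ Mixed Model

Liu, Pati and Bandyopadhyay model pocket depth and clinical attachment level by
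$$
Y^P_j=g(\beta^\top X_j)+b+\epsilon_j^P,\qquad
Y^C_j=a\,g(\beta^\top X_j)+b+\epsilon_j^C .
\tag{3}
$$
The vector $(b,\epsilon)$ has their mean-zero skew-$t$ law. Let $\theta$ consist of $a$, the skewness, the two scales and the degrees of freedom $\nu$. Let $\Theta$ be a compact rectangle on which the scales are positive and $\nu>2$.

**Corollary 1.** *Suppose the rows of $X$ are independent, with a common positive $C^\infty$ density on the closed ball $\{|x|\le\varrho\}$, where $\varrho<1$. Suppose $g_0$ satisfies (A1) and is not constant on $(-\varrho,\varrho)$. Then the conclusions of Theorem 1 hold for model (3). They also hold, with $n=1$, for binary regression with log odds $g(\beta^\top X)$.*

## 4 A Counterexample with Dependent Sites

Take $n=p=2$ and $\beta_0=(1,0)^\top$. Let $X_1=(U,V)^\top$ be uniform on the disc with center $(0.4,0)$ and radius $0.2$. Let $X_2=(V-0.5,\,0)^\top$, and
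$$
Y_j=g(\beta^\top X_j)+b+\epsilon_j,\qquad j=1,2,
\tag{4}
$$
where $b,\epsilon_1,\epsilon_2$ are independent standard normal variables. Let $g_0$ be a $C^\infty$ link satisfying (A1), with $g_0=0$ on $[-1,0]$ and $g_0'>0$ on $[0.2,0.6]$. Condition (A3) fails, because the second index reveals $V$.

**Theorem 2.** *In this example, with the prior of Section 2.1, for every $\gamma>2/5$,*
$$\Pi\big(|\beta-\beta_0|\le N^{-\gamma}\mid\mathrm{data}\big)\longrightarrow0\quad\text{in probability}.$$
*If the second site is discarded, the conclusions of Theorem 1 hold for the remaining data.*

The prior forces a small upward trend on the flat piece, where the second site is observed. The random intercept passes the resulting residuals to the first site, and the fit absorbs them into the coefficient of $V$.

## 5 Conclusion

Under (A1)–(A5), one constrained GP prior gives efficient and calibrated inference on the index, without knowledge of the smoothness of the link or of its flat pieces. When (A3) fails, the bias on a flat piece can reach the index.

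Designs that combine subject-level and site-level covariates, such as the periodontal analysis that motivated this paper, generally violate (A3). Theorem 2 shows that dependence between sites can cause failure, but it does not show that this happens in that analysis. I have not treated strictly increasing links without (A3), a fixed number of knots, growing $p$, or survey weights.

# Supplementary Material

Throughout, $c$ and $C$ are positive constants that may change from line to line, and $\mathbb P_N$ is the empirical measure.

## S1 Gaussian Measures

Regard $G$ as a Gaussian element of $\mathbb B=C^1[-1,1]$, with norm $\max(\|g\|_\infty,\|g'\|_\infty)$. Its paths are almost surely $C^2$.

The process $(D+\kappa)^2W$, where $D$ denotes differentiation, is $2\kappa^{3/2}$ times white noise. Its restriction to $[-1,1]$ is independent of $W(-1)$ and $W'(-1)$, which are independent with variances $1$ and $\kappa^2$. Hence the Cameron–Martin space $\mathbb H$ of $G$ is the Sobolev space $H^3[-1,1]$, with the equivalent norm
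$$
\|h\|_{\mathbb H}^2=h(-1)^2+h'(-1)^2+\frac{h''(-1)^2}{\kappa^2}+\frac1{4\kappa^3}\int_{-1}^1(h'''+2\kappa h''+\kappa^2h')^2 .
\tag{S1}
$$
The small-ball bound for Matérn processes (van der Vaart and van Zanten, 2011, Lemma 3) gives
$$
-\log P(\|G\|_{\mathbb B}<x)\le C(1+x^{-2/3}).
\tag{S2}
$$

I use three standard facts (see Bogachev, 1998). Let $\Gamma$ be a centered Gaussian measure with Cameron–Martin space $H$ and unit ball $H_1$, and let $B$ be symmetric and convex.

- **(F1)** $\Gamma(h+B)\ge e^{-\|h\|_H^2/2}\Gamma(B)$. Also, $\Gamma(B)$ cannot increase when the covariance increases (Anderson).
- **(F2)** $\Gamma(B+xH_1)\ge\Phi\{\Phi^{-1}(\Gamma(B))+x\}$ (Borell).
- **(F3)** $\Gamma(A)\le\exp(-\inf_{h\in A\cap H}\|h\|_H^2/2)$ for closed convex $A$. This follows by separating $A$ from the compact ball $xH_1$ by a hyperplane.

The first lemma replaces the Cameron–Martin formula. It applies even when the measures are mutually singular. Its finite-dimensional step is the familiar tensorization of the Prékopa–Leindler inequality.

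**Lemma 1.** *Let $\Gamma,\Gamma_0$ be centered Gaussian measures on a separable Banach space, and let $0<\eta<1/2$. Suppose*
$$(1-\eta/2)^2\operatorname{Cov}\Gamma\le\operatorname{Cov}\Gamma_0\le(1+\eta/2)^2\operatorname{Cov}\Gamma .$$
*Then there is a centered Gaussian measure $\Gamma_1$, with covariance between $\frac14\operatorname{Cov}\Gamma$ and $4\operatorname{Cov}\Gamma$, that has the following property. If $B$ is Borel, and Borel functions $L,L_0\ge0$ satisfy $L\{(1-\eta)x+\eta y\}\ge L_0(x)$ for all $x$ and all $y\in B$, then*
$$\int L\,d\Gamma\ge\Gamma_1(B)^{2\eta}\int L_0\,d\Gamma_0 .$$

*Proof.* First let integrals be taken under the standard normal law, and put $\lambda=2\eta$. In one dimension, suppose $0<\lambda_1\le\lambda$ and
$$f\{(1-\lambda_1)x+\lambda_1y\}\ge f_0(x)f_1(y)^\lambda .$$
The Prékopa–Leindler and Jensen inequalities give
$$
\int f\ge\Big(\int f_0^{1/(1-\lambda_1)}\Big)^{1-\lambda_1}\Big(\int f_1^{\lambda/\lambda_1}\Big)^{\lambda_1}
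\ge\int f_0\,\Big(\int f_1\Big)^\lambda .
$$
Integrating one coordinate at a time extends this to $\mathbb R^k$, with a separate weight $\lambda_j\in(0,\lambda]$ in each coordinate.

On the Cameron–Martin space of $\Gamma$, the covariance of $\Gamma_0$ is $R_0^2$ for a self-adjoint $R_0$ within $\eta/2$ of the identity. Define $R_1$ by $(1-\eta)R_0+\eta R_1=\mathrm{Id}$. Then $R_1$ is within $1/2$ of the identity.

Let $P_k$ be finite-rank projections increasing to the identity, and let $\xi_k$ be standard normal on the range of $P_k$. Denote the laws of $\xi_k$, $P_kR_0\xi_k$ and $P_kR_1\xi_k$ by $\Gamma^k,\Gamma_0^k,\Gamma_1^k$. The two compressed operators have a common eigenbasis, and the eigenvalues of $\eta P_kR_1P_k$ on this range lie in $(0,\lambda]$. The first step therefore gives
$$
\Gamma^k(E)\ge\Gamma_0^k(A)\,\Gamma_1^k(B)^{2\eta}\qquad\text{whenever }E\supset(1-\eta)A+\eta B .
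$$

These laws are tight by Anderson's inequality, and their covariances converge. They converge weakly to $\Gamma$, $\Gamma_0$ and a measure $\Gamma_1$ with covariance $R_1^2$. For compact $A$ and $B$, apply the last display to their open $\epsilon$-neighborhoods and to the closed $\epsilon$-neighborhood of $(1-\eta)A+\eta B$. Let $k\to\infty$ and then $\epsilon\downarrow0$. Inner regularity extends the limiting inequality to Borel sets. Finally take $A=\{L_0>u\}$ and $E=\{L>u\}$, and integrate over $u>0$. ∎

**Lemma 2.** *For $h\in\mathbb H\cap\mathcal C$ and $0<\varepsilon<1$, there is an open ball $B(h,\varepsilon)$ of $\mathbb B$, contained in $\mathcal C$, whose elements are uniformly within $2M\varepsilon$ of $h$. Every centered Gaussian measure $\Gamma_1$ with covariance between $1/4$ and $4$ times that of $\tau G$ satisfies*
$$
-\log\Gamma_1\{B(h,\varepsilon)\}\le C\big\{1+(1+\|h\|_{\mathbb H}^2)/\tau^2+(\tau/\varepsilon)^{2/3}\big\}.
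$$

*Proof.* Take the center $(1-\varepsilon)h(u)+\varepsilon Mu/2$ and the radius $\varepsilon M/2$. Then apply (F1) and (S2). ∎

## S2 Localization

Let $\Lambda(\beta,g,\theta)$ be the log-likelihood ratio of the sample against the truth, and put $K=-E\Lambda/N$. By (A4),
$$
c\|\mu_{\beta,g}-\mu_0\|^2\le K\le C\|\mu_{\beta,g}-\mu_0\|^2+C|\theta-\theta_0| .
\tag{S3}
$$
By compactness, $K\to0$ also forces $\theta$ to approach $\Theta_0=\{\theta:f_\theta=f_{\theta_0}\}$.

Extend $g_0$ by constants outside $[-1,1]$. Let $\Omega$ be the sum over $j$ of the uncentered Hardy–Littlewood maximal function of $g_0'$ at $\beta_0^\top X_j$. The index densities are bounded, so $E\Omega^2<\infty$. For all $u$,
$$
|g_0(u)-g_0(\beta_0^\top X_j)|\le\Omega\,|u-\beta_0^\top X_j| .
\tag{S4}
$$
Dominated convergence gives, in $L^2$,
$$
g_0(\beta^\top X_j)-g_0(\beta_0^\top X_j)=g_0'(\beta_0^\top X_j)X_j^\top(\beta-\beta_0)+o(|\beta-\beta_0|).
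\tag{S5}
$$

**Lemma 3.** *Under (A4), there is a sequence $\delta_N\to0$ such that, with probability tending to one, for all $\beta,\theta$ and all $g,\tilde g\in\mathcal C$,*
$$
|\Lambda+NK|\le NK/2+\delta_N\sqrt N,
\tag{S6}
$$
$$
\big|N\mathbb P_N\,s(Y;\mu_{\beta,g},\theta)^\top(\mu_{\beta,\tilde g}-\mu_{\beta,g})\big|
\le CN\big(K+\|\mu_{\beta,\tilde g}-\mu_0\|^2\big)+\delta_N\sqrt N .
\tag{S7}
$$

*Proof.* The functions $x\mapsto g(\beta^\top x)$ are uniformly bounded, and their superlevel sets are half-spaces. They form a VC-major class, which has a finite uniform entropy integral. This property survives Lipschitz transformations with the square-integrable factor $F$ (van der Vaart and Wellner, 1996, Sections 2.6 and 2.10). The summands in (S6) and (S7) therefore form Donsker classes.

The centered sums are thus uniformly $O_P(\sqrt N)$. They are uniformly $o_P(\sqrt N)$ where $K\le N^{-1/4}$, respectively $K+\|\mu_{\beta,\tilde g}-\mu_0\|^2\le N^{-1/4}$, because the variances tend to zero there. Elsewhere they are absorbed by the first terms on the right.

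It remains to bound the mean in (S7). Given $X$, the divergence $K_X(\mu,\theta)$ is nonnegative, with bounded gradient and Hessian in $\mu$. One step of gradient descent shows that $|\nabla_\mu K_X|^2\le CK_X$ on $[-M,M]^n$. Since $E(s\mid X)=-\nabla_\mu K_X$, the Cauchy–Schwarz inequality and (S3) finish the proof. ∎

**Lemma 4.** *For all $\beta$ and all $g\in\mathcal C$, we have $\|\mu_{\beta,g}-\mu_0\|\ge c|\beta-\beta_0|$.*

*Proof.* By (A5), it suffices to consider $\beta$ near $\beta_0$. Put $v=(\beta-\beta_0)/|\beta-\beta_0|$, and fix a smooth $q$ close to $g_0'$ in $L^2$. By (A3),
$$
E\sum_j\{g(\beta^\top X_j)-g_0(\beta_0^\top X_j)\}\,q(\beta^\top X_j)\,v^\top V_j(\beta)
$$
does not depend on $g$. Taking $g=g_0$ and using (S5) shows that it equals
$$
|\beta-\beta_0|\Big[E\sum_j(qg_0')(\beta_0^\top X_j)\{v^\top V_j(\beta_0)\}^2+o(1)\Big].
$$
With $q=g_0'$, the expectation is at least $c\,v^\top Iv$, and $v$ is nearly orthogonal to $\beta_0$. So the bracket is bounded away from zero when $q$ is close enough to $g_0'$. Now apply Cauchy–Schwarz. ∎

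Put $r=N^{-1/4}$. Let $h_N=k_r*g_0\in\mathcal C$, where $k_r$ is a smooth, even, compactly supported probability kernel with bandwidth $r$. Then
$$
\|h_N-g_0\|_2=o(r),\qquad\|h_N\|_{\mathbb H}=o(r^{-2}).
$$
Indeed, the corresponding $O$-bounds hold uniformly on bounded subsets of $H^1$, and they are of smaller order on a dense set of smooth functions. Enlarge $\delta=\delta_N\to0$ so that $\delta\ge1/\log N$ and these two norms are at most $\delta r$ and $\delta r^{-2}$.

Put $d=\delta^{1/2}$, and define
$$
Z(\beta)=\int e^{\Lambda}\,d\Pi(\tau,g,\theta),\qquad
\mathcal B_N=\{\beta:|\beta-\beta_0|\le\delta^{1/3}r\}.
$$
Let $E_\beta$ denote posterior expectation given $\beta$.

For $\beta\in\mathcal B_N$, consider the closed convex set
$$
A_\beta=\{g\in\mathcal C\cap\mathbb B:\|\mu_{\beta,g}-\mu_0\|^2\le C_0dr^2\}.
$$
The constant $C_0$ is chosen so that $K\le dr^2$ implies $g\in A_\beta$. For large $N$, this set contains $h_N$. Let $h_\beta$ be its element of least $\mathbb H$-norm. Since $\mu_0\ne0$, we have $c\le\|h_\beta\|_{\mathbb H}\le\sqrt N$.

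Call $(\tau,g,\theta)$ *typical* if the following hold:

- **(T1)** $K\le dr^2$.
- **(T2)** $\tau^2\le d\sqrt N$.
- **(T3)** $g=h+\rho$, with $\|h\|_{\mathbb H}\le dr^{-2}$ and $\|\rho\|_{\mathbb B}\le N^{-1/3}$.
- **(T4)** $(1+\|h_\beta\|_{\mathbb H}^2)/\tau^2\le d\sqrt N$.

**Lemma 5.** *On the event of Lemma 3, the posterior probability of $\beta\notin\mathcal B_N$ decays faster than every power of $N$. So does $E_\beta(T\,1_{\mathrm{atypical}})$, uniformly on $\mathcal B_N$, whenever $T\ge0$ has polynomially bounded $L^a(\Pi)$ norm for some $a>1$.*

*Proof.* Restrict the integral $Z(\beta)$ to
$$
\tau^2\in[\delta\sqrt N,\delta\sqrt N+1],\qquad g\in B(h_N,N^{-1/3}),\qquad|\theta-\theta_0|\le N^{-1}.
$$
By Lemma 2, this set has prior mass at least $e^{-C\delta\sqrt N}$, because $(\tau N^{1/3})^{2/3}=O(N^{7/18})$. From (S3), (S4), (S6) and Lemma 4,
$$
-C\delta\sqrt N-CN|\beta-\beta_0|^2\le\log Z(\beta)\le\delta\sqrt N-cN|\beta-\beta_0|^2 .
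$$
The lower bound holds near $\beta_0$, and the upper bound everywhere. This proves the first claim. It also shows that, for $\beta\in\mathcal B_N$, the density of the conditional posterior relative to the prior is at most
$$
\exp\{C\delta^{2/3}\sqrt N-NK/2\}.
$$

Note that $\delta^{2/3}=o(d)$. Where (T1) fails, this density is at most $e^{-cd\sqrt N}$. The other failures have prior probability at most $Ce^{-cd\sqrt N}$, for the following reasons. For (T2), use the gamma tail. For (T3) under (T2), apply (F2) and (S2) to $G$, with $\mathbb B$-radius $N^{-7/12}$ and $x^2=d\sqrt N$. For (T4) under (T1), apply (F3) to $A_\beta$, conditionally on $\tau$. Conditioning on $\mathcal C$ changes these bounds by a constant factor. Hölder's inequality completes the proof. ∎

## S3 Two Posterior Averages

Let $X_{ij}$ be the covariate vector at site $j$ of subject $i$. Put $U_{ij}=\beta^\top X_{ij}$ and
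$$
a_{ij}=s_j\{Y_i;\mu_{\beta,g}(X_i),\theta\}\,g'(U_{ij}),\qquad\bar a_{ij}=E_\beta a_{ij}.
$$
The next lemma takes the place of the usual no-bias condition.

**Lemma 6.** *Uniformly over $\beta\in\mathcal B_N$ and over functions $\varphi$ compactly supported in $(-1,1)$ with $\|\varphi\|_{C^3}\le1$,*
$$\sum_{i,j}\bar a_{ij}\varphi(U_{ij})=o_P(\sqrt N).$$

*Proof.* Fix data in the event of Lemma 3. For small $t>0$, put $T_tg(u)=g\{u+t\varphi(u)\}$. This is a linear bijection of $\mathbb B$ and of $\mathbb H$, and it preserves $\mathcal C$.

The boundary terms in (S1) are unchanged by $T_t$. The chain rule and a change of variable in the integral give
$$
\big|\|T_th\|_{\mathbb H}^2-\|h\|_{\mathbb H}^2\big|\le Ct\|h\|_{\mathbb H}^2 .
$$
So the laws $\Gamma$ of $\tau G$ and $\Gamma_0$ of $T_t(\tau G)$ satisfy the hypothesis of Lemma 1 with $\eta=C_1t$, for a fixed constant $C_1$.

Take $B=B(h_\beta,N^{-1/3})$. For $g\in\mathcal C$ and $\tilde g\in B$, the function $g_t=(1-\eta)T_tg+\eta\tilde g$ lies in $\mathcal C$, and
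$$
g_t-g=tg'\varphi+\eta(\tilde g-g)+O\{t^2(1+\|g\|_{C^2})\}
$$
uniformly. Put $S=\sum_{i,j}a_{ij}\varphi(U_{ij})$. Taylor's formula and (S7) give, for all $\tilde g\in B$,
$$
\Lambda(\beta,g_t,\theta)\ge\Lambda(\beta,g,\theta)+tS-Ct(NK+d\sqrt N)-C_Nt^2(1+\|g\|_{C^2})^2 .
$$
Here $C_N$ depends on the data but not on $t$.

Apply Lemma 1 with $L=e^\Lambda1_{\mathcal C}$, and with $L_0(T_tg)$ equal to $1_{\mathcal C}(g)$ times the exponential of the right side. Bound $\Gamma_1(B)$ by Lemma 2, integrate over $(\tau,\theta)$, and normalize. This yields
$$
1\ge E_\beta\exp\{tS-CtQ-C_Nt^2(1+\|g\|_{C^2})^2\},
$$
where
$$
Q=NK+d\sqrt N+(1+\|h_\beta\|_{\mathbb H}^2)/\tau^2+(\tau N^{1/3})^{2/3}.
$$
Apply Jensen's inequality, divide by $t$, and let $t\downarrow0$. We obtain $E_\beta S\le CE_\beta Q$.

On the typical set, $Q\le Cd\sqrt N$. Lemma 5 handles the complement, since the gamma shape exceeds one. Thus $E_\beta S\le Cd\sqrt N$. Replacing $\varphi$ by $-\varphi$ gives the lower bound. ∎

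Now fix $\epsilon>0$ and choose $q\in C_c^\infty(-1,1)$ with $\|q-g_0'\|_2\le\epsilon$. Put
$$
a^*_{ij}=s_j\{Y_i;\mu_{\beta,g_0}(X_i),\theta_0\}\,q(U_{ij}).
$$
Below, constants and $O_P$ bounds that multiply $\epsilon$ do not depend on $q$.

**Lemma 7.** *With probability tending to one, $\sum_{i,j}(\bar a_{ij}-a^*_{ij})^2\le C\epsilon^2N$ for all $\beta\in\mathcal B_N$.*

*Proof.* By Jensen's inequality and Lemma 5, it suffices to prove the bound for $a_{ij}$, uniformly over typical parameters.

The two factors $s_j$ differ by at most
$$CF(Y)\{|\mu_{\beta,g}-\mu_{\beta,g_0}|+\operatorname{dist}(\theta,\Theta_0)\}.$$
The empirical mean square of this quantity is uniformly $o_P(1)$, by (T1) and the Glivenko–Cantelli theorem. Since $q$ is bounded, it remains to show that, for each $j$,
$$
\mathbb P_N\,F^2\,(g'-q)^2(\beta^\top X_j)\le C\epsilon^2+o_P(1).
\tag{S8}
$$

Partition $[-1,1]$ into intervals $J$ with lengths in $[r,2r]$, and put $p_J=P(\beta^\top X_j\in J)$. The functions $F^21\{\beta^\top X_j\in J\}$ belong to a fixed Donsker class, and their variances tend to zero. Hence, uniformly,
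$$
\mathbb P_N\,F^21\{\beta^\top X_j\in J\}\le Cp_J+o_P(r^2).
$$
So (S8) follows from the two bounds
$$
\sum_Jp_J\sup_J|g'-q|^2\le C\epsilon^2+o(1),\qquad
\sum_J\sup_J|g'-q|^2=O(r^{-2}).
\tag{S9}
$$

If $J'$ is equal or adjacent to $J$, approximation by a quadratic polynomial gives
$$
\sup_J|\phi'|^2\le C\Big(r^{-3}\int_{J'}\phi^2+r^3\int_{J\cup J'}(\phi''')^2\Big),\qquad\phi\in H^3 .
\tag{S10}
$$
Fix a cell on which the function $w$ of (A2) equals one. For this cell let $J'=J$, and for every other cell let $J'$ be its neighbor in the direction of the fixed cell. Then $p_J$ is at most $Cr$ times the infimum of the index density on $J'$.

Take $\phi=h-h_N$, with $h$ from (T3). Its $L^2$ norm under the index law is $o(r)$, and $\|\phi'''\|_2=o(r^{-2})$. So (S10) gives $\sum_Jp_J\sup_J|\phi'|^2=o(1)$.

Next, $h_N'-q=k_r*(g_0'-q)+o(1)$ uniformly. On $J$, the square of this convolution is at most $C/r$ times the integral of $(g_0'-q)^2$ over an $O(r)$-neighborhood of $J$. Since $p_J\le Cr$ and $\|\rho'\|_\infty\to0$, the first bound in (S9) follows.

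For the second bound, apply (S10) with $J'=J$ to $h$ minus one of its values on $J$. The oscillations of the monotone function $g$ over the cells sum to at most $2M$. So the first terms of (S10) sum to $O(r^{-2})$. All remaining terms sum to $O(r^{-1})$. ∎

## S4 Proof of Theorem 1

We may differentiate $Z$ under the integral sign. The gradient of $\log Z$ on the sphere is the projection of $\sum\bar a_{ij}X_{ij}$ on $\beta^\perp$. Apply Lemma 6 to the coordinates of $m_\beta$, cut off smoothly outside the range of the indices. Up to a uniform $o_P(\sqrt N)$ term, the gradient is then the projection of
$$
\sum_{i,j}a^*_{ij}V_{ij}(\beta)+\sum_{i,j}(\bar a_{ij}-a^*_{ij})V_{ij}(\beta)=:S^*(\beta)+R(\beta).
$$

**First, consider $S^*$.** Its summands are Hölder-$1/2$ in $\beta$, with a constant proportional to $F$. So the centered process is asymptotically equicontinuous.

Let $\mathcal J=E(ss^\top\mid X)$, evaluated at the truth. It is a bounded function of $X\beta_0$. By (A4),
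$$
E\{s(Y;\mu_{\beta,g_0},\theta_0)\mid X\}=-\mathcal J(\mu_{\beta,g_0}-\mu_0)+o(|\beta-\beta_0|)\quad\text{in }L^2 .
$$
Insert (S5). In the resulting mean, (A3) allows each $X_k$ to be replaced by $V_k(\beta_0)$. Replacing $q$ by $g_0'$ changes the matrix of the linear term by $O(\epsilon)$, and it changes $S^*(\beta_0)/\sqrt N$ by $\epsilon O_P(1)$. With $x=\sqrt Nz$, we get, uniformly on $\mathcal B_N$,
$$
\big|N^{-1/2}S^*(\beta)-\Delta_N+Ix\big|\le\{\epsilon O_P(1)+o_P(1)\}(1+|x|).
\tag{S11}
$$

**Second, consider $R$.** For fixed $\beta$, the coefficients $\bar a_{ij}-a^*_{ij}$ are measurable with respect to
$$\mathcal F_\beta=\sigma\{(X_i\beta,Y_i):i\le N\}.$$
Put $D_{ij}=E\{V_{ij}(\beta)\mid\mathcal F_\beta\}$, choosing versions jointly measurable in $\beta$.

The law of $X$ given $(X\beta,Y)$ is its law given $X\beta$, reweighted by $f_{\theta_0}\{Y\mid\mu_0(\cdot)\}$. Two designs with the same $\beta$-indices have $\beta_0$-indices within $2|\beta-\beta_0|$ of each other. By (S4), the logarithm of the weight therefore oscillates by at most $C|\beta-\beta_0|F\Omega$. This also bounds the total variation distance between the two laws. Since $V_j(\beta)$ is bounded and has mean zero given $X\beta$,
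$$
|D_{ij}|\le C|\beta-\beta_0|F(Y_i)\Omega_i .
$$
Now $EF^2\Omega^2<\infty$. So Lemma 7 and Cauchy–Schwarz give, for almost every $\beta\in\mathcal B_N$,
$$
N^{-1/2}\Big|\sum_{i,j}(\bar a_{ij}-a_{ij}^*)D_{ij}\Big|\le\epsilon O_P(1)|x|,
\tag{S12}
$$
with one $O_P(1)$ factor for all these $\beta$.

Define
$$
\xi(x)=N^{-1/2}\Big|\sum_{i,j}(\bar a_{ij}-a^*_{ij})\{V_{ij}(\beta)-D_{ij}\}\Big|\;1\Big\{\sum_{i,j}(\bar a_{ij}-a^*_{ij})^2\le C\epsilon^2N\Big\}.
$$
The indicator is $\mathcal F_\beta$-measurable. By Lemma 7, with probability tending to one it equals one throughout $\mathcal B_N$. Given $\mathcal F_\beta$, the contributions of different subjects are independent, bounded and centered. Hoeffding's inequality gives $E\xi(x)^p\le C\epsilon^p$. Since $x$ has dimension $p-1$, Fubini's theorem yields
$$
\int\xi(x)^p(1+|x|)^{-p}\,dx=\epsilon^pO_P(1).
\tag{S13}
$$

**Third, integrate the gradient.** Use the chart $\beta=z+(1-|z|^2)^{1/2}\beta_0$, whose derivative differs from the inclusion of $\beta_0^\perp$ by $O(|z|)$. In the variable $x$, the set $\mathcal B_N$ is a ball whose radius tends to infinity. Put
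$$
\Psi(x)=\log\frac{Z(\beta)}{Z(\beta_0)}-x^\top\Delta_N+\tfrac12x^\top Ix .
$$
By (S11) and (S12), with probability tending to one, almost everywhere on this ball,
$$
|\nabla\Psi(x)|\le2\xi(x)+\{\epsilon O_P(1)+o_P(1)\}(1+|x|).
$$

On a centered ball $B_t\subset\mathbb R^{p-1}$ of radius $t$, Morrey's inequality states that
$$\sup_{B_t}|\Psi-\Psi(0)|\le Ct^{1/p}\|\nabla\Psi\|_{L^p(B_t)}.$$
Take $t=\max(1,|x|)$ and use (S13). This gives
$$
\sup_x\frac{|\Psi(x)|}{1+|x|^2}\le\epsilon O_P(1)+o_P(1).
$$
The left side does not depend on $\epsilon$, so it is $o_P(1)$.

On $\mathcal B_N$, the posterior density of $x$ is thus proportional to
$$
\exp\{x^\top\Delta_N-\tfrac12x^\top Ix+o_P(1)(1+|x|^2)\}.
$$
Since $I$ is positive definite and $\Delta_N=O_P(1)$, dominated convergence gives the approximation in total variation and for the first two moments. Lemma 5 disposes of the complement of $\mathcal B_N$. The remaining claims follow from $\beta-\beta_0=z+O(|z|^2)$ on $\mathcal B_N$ and $\Delta_N\rightsquigarrow\mathcal N(0,I)$. ∎

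## S5 Proof of Corollary 1

**Condition (A4).** Let $e$ be the response minus its location parameter, and let $Q$ be its squared Mahalanobis norm. Up to a smooth function of $\theta$, the log density in (3) is
$$
-\frac{\nu+2n}2\log\Big(1+\frac Q\nu\Big)+\log T_{\nu+2n}\Big(\lambda_\theta^\top e\sqrt{\frac{\nu+2n}{\nu+Q}}\Big).
$$
Here $T_k$ is the Student distribution function and $\lambda_\theta$ is smooth in $\theta$. The argument of $T_{\nu+2n}$ and its first two derivatives are bounded. So we may take $F(y)=C\{1+\log(1+|y|)\}$.

The vector $Y^P$ has mean $\mu$ and uniformly bounded variance. By Cauchy–Schwarz, $|\mu-\mu'|$ is at most a constant times the Hellinger distance, which gives the divergence bound. Equality of the laws at $\mu_0$ forces equal slopes $a$, by comparing means, and then equal error densities. For binary regression, (A4) is immediate because the log odds are bounded.

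**Conditions (A2) and (A3).** The index densities are comparable to $(\varrho^2-u^2)_+^{(p-1)/2}$, which gives (A2). Write $\pi$ for the density of a row, and put $t=(\varrho^2-u^2)^{1/2}$. Then
$$
m_\beta(u)=\frac{\int(u\beta+ty)\,\pi(u\beta+ty)\,dy}{\int\pi(u\beta+ty)\,dy},
$$
with integrals over the unit ball of $\beta^\perp$. This is smooth and even in $t$, hence smooth in $t^2$. So $m_\beta$ is smooth up to $u=\pm\varrho$ and has a smooth extension.

**Condition (A5).** The divergence bound makes $\mathcal J$ uniformly positive definite. Hence
$$v^\top Iv\ge cE\big[g_0'(\beta_0^\top X_1)^2\{v^\top V_1(\beta_0)\}^2\big]>0$$
for nonzero $v\perp\beta_0$. If separation failed, Helly's theorem would give $\beta\ne\beta_0$ and $g\in\mathcal C$ with $g(\beta^\top x)=g_0(\beta_0^\top x)$ almost everywhere on the ball. The distributional gradient of this function is nonzero, and it is a nonnegative multiple of both $\beta$ and $\beta_0$. This is a contradiction. ∎

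## S6 Proof of Theorem 2

For the first site alone, the likelihood is Gaussian, $m_\beta$ is linear, and the index density is a semicircle. The argument of Section S5 gives (A5), so Theorem 1 applies.

For both sites, we may assume $\gamma<1/2$. Fix $\alpha\in(1/5,\gamma/2)$, write $\beta=(\cos t,\sin t)^\top$, and put
$$
\omega=g(-0.4)-g(-0.5),\qquad L=\|g\|_{C^2}.
$$

**First, the posterior link must rise on the flat piece.** This step uses the prior-mass comparison of Castillo (2008). Apply Lemma 2 with $h=g_0$, $\varepsilon=N^{-2/5}$ and $\tau\asymp N^{-1/10}$. It shows that
$$\Pi(\|g-g_0\|_\infty\le2M\varepsilon,\ |t|\le\varepsilon)\ge e^{-CN^{1/5}}.$$
On this set, the mean and variance of $\Lambda$ are $O(N^{1/5})$. The Jensen and Chebyshev inequalities give $\int e^\Lambda d\Pi\ge e^{-CN^{1/5}}$ with probability tending to one. Since $Ee^\Lambda=1$, every sequence of sets with prior mass at most $Ce^{-cN^\alpha}$ has vanishing posterior mass.

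For small $x$,
$$
P\Big(W\ge0,\ \int_{-0.5}^{-0.4}W\le x\Big)\le e^{-cx^{-2/3}}.
\tag{S14}
$$
To prove this, place rescaled copies $\chi_1,\dots,\chi_k$ of a smooth bump on $k$ equal subintervals. The variables $\int W\,(D-\kappa)^2\chi_j$ are independent centered normals with variance of order $1/k$. On the event in (S14), their absolute values sum to at most $Ck^2x$. Choose $k=\lfloor cx^{-2/3}\rfloor$ with $c$ small. The event then forces the absolute values of $k$ independent standard normals to sum to at most $k/10$, which has exponentially small probability.

Apply (S14) with $x=N^{-3\alpha/2}$, and use the Gaussian tail bound $P(\|G\|_{C^2}>N^{\alpha/2})\le Ce^{-cN^\alpha}$. With posterior probability tending to one,
$$
L\le N^{2\alpha}\omega .
\tag{S15}
$$
In particular, $L=o(\sqrt N)$. By (S6), the posterior is also consistent for $\mu_0$ in $L^2$. On $|t|\le2N^{-\gamma}$, monotonicity therefore lets us restrict attention to links with
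$$g(0.5)-g(0.3)\ge c.\tag{S16}$$
For links satisfying (S15) and (S16), we have $L\ge c$ and $\omega\ge cN^{-2\alpha}$.

**Second, this rise tilts the likelihood.** Put $e_{ij}=b_i+\epsilon_{ij}$. Inverting the error covariance gives
$$
\begin{aligned}
3\,\partial_t\Lambda\big|_{t=0}
={}&\sum_i\{2e_{i1}-e_{i2}-2(g-g_0)(U_i)+g(-0.5)\}\,V_i\,g'(U_i)\\
&+\sum_i\{g(V_i-0.5)-g(-0.5)\}\,V_i\,g'(U_i).
\end{aligned}
$$

The first sum is a combination of sums $\sum_i\xi_i\phi(U_i)$. Here $\xi_i$ is $V_i$ or $(2e_{i1}-e_{i2})V_i$, and it is centered given $U_i$. The supremum and variation of $\phi$ are at most $CL$. Order the $U_i$, sum by parts, and use Doob's inequality. The first sum is then at most $O_P(\sqrt N)L$ in absolute value, uniformly in $g$.

Every term of the second sum is nonnegative. Keep those with $V_i>0.1$. The same summation argument and (S16) bound the second sum below by
$$
0.1\,\omega\sum_i1\{V_i>0.1\}\,g'(U_i)\ge\omega\{cN-O_P(\sqrt N)L\}.
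$$

Since $g$ is bounded, Landau's inequality gives $\|g'\|_\infty^2\le CL$. Hence $|\partial_t^2\Lambda|\le O_P(N)L$, uniformly in $t$ and $g$. Now use (S15) and $2\alpha<\gamma<1/2$. With probability tending to one,
$$
\partial_t\Lambda\ge cN\omega\ge c'N^{1-2\alpha}
$$
for all $|t|\le3N^{-\gamma}$ and all links satisfying (S15) and (S16).

**Finally, translate $t$ by $N^{-\gamma}$.** The prior density changes by a bounded factor. So the posterior mass of these links together with $|t|\le2N^{-\gamma}$ is at most $C\exp(-c'N^{1-2\alpha-\gamma})$, which tends to zero. ∎
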